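\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}

\begin{document}

\title{Two Copies of the Learner Suffice:\\ A Short Proof of the General Lower Bound for Dynamic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Qiu and Liu showed that proximal online gradient is optimal for dynamic regret, by proving a lower bound of order $\sqrt{D_\beta T^{1-\beta}}+\sqrt T$ under a time-weighted path budget $D_\beta$. We give a short deterministic proof of this bound. The adversary plays against two copies of the learner and reads their decisions as one point in the plane. Pythagoras' theorem then bounds the sum of the two regrets from below. The proof needs no random-walk estimate, no stopping rule and no auxiliary lemma. It holds on every compact convex domain, in every dimension including one, with an absolute constant.
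\end{abstract}

\section{Introduction}

In each of $T$ rounds, an online algorithm $A$ picks a point $\x_t$ of a convex set $\Xcal$ and then sees a convex loss $f_t$. Static regret compares its total loss with that of one fixed point. Dynamic regret \cite{Zinkevich} lets the reference point move. Zhao, Qiu and Liu \cite{ZQL} study the version
\begin{equation}\label{eq:regret}
\Rcal_T^A:=\sum_{t=1}^T f_t(\x_t)-\min_{\{\y_t\}_{t=1}^T\in\Lcal_{D_\beta}^T}\sum_{t=1}^T f_t(\y_t),
\end{equation}
where $0\le\beta<1$ and
\[
\Lcal_{D_\beta}^T:=\Big\{\{\y_t\}_{t=1}^T\in\Xcal^T:\ \sum_{t=1}^{T-1}t^\beta\|\y_{t+1}-\y_t\|\le D_\beta\Big\}.
\]
Their main theorem says that every algorithm can be forced to suffer regret of order $\sqrt{D_\beta T^{1-\beta}}+\sqrt T$. Proximal Online Gradient (POG) attains this rate.

The usual proof cuts time into blocks and forces regret of order $\sqrt n$ on each block of length $n$. All of the difficulty lies in the second step. On a Euclidean ball of dimension at least two, that step is easy: the adversary plays orthogonally to the sum of its earlier gradients, and Pythagoras' theorem gives $\sqrt n$. An interval has no orthogonal direction, and a thin domain has too little room in one. For the general theorem, one therefore turns to random signs and an estimate for the random walk, or to a stopping argument. This raises two questions.
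\begin{itemize}
\item Are these heavier arguments needed?
\item Can Pythagoras' theorem alone handle every domain?
\end{itemize}

We show that Pythagoras' theorem is enough, because \emph{a second copy of the learner supplies the missing dimension}. Two copies playing on an interval form one player on a square, and their regrets add. The orthogonal adversary defeats this player, so one of the copies suffers at least half of the total regret. The complete argument is the first proof in the Appendix.

\section{Related work}

We recall the earlier arguments and identify the ideas taken from them.

\subsection{Static regret}

Three proofs of the $\Omega(\sqrt T)$ bound in fixed dimension are relevant here.

The textbook proof draws random signs $\epsilon_t$ and bounds $\mathbb E|\sum_t\epsilon_t|$ from below by Khintchine's inequality \cite[Section 5.1]{Orabona}. It applies to every domain.

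The orthogonal adversary is due to Abernethy, Bartlett, Rakhlin and Tewari \cite{ABRT}, who treat Euclidean balls of dimension at least three. McMahan and Orabona \cite{MO} develop it further. Chen, Yu, Lawrence and Karbasi \cite[Section 4.1]{CYLK} use it in the plane. Our rule for choosing the losses is this known rule.

For the interval, Chen et al.\ \cite[Section 4.2]{CYLK} design a separate deterministic adversary, in a setting that also limits the learner's switches. It compares each decision with a moving threshold and stops when the sum of gradients becomes large. The analysis telescopes a quadratic potential and splits into cases according to whether the adversary stopped.

Running one learner per coordinate is also a standard device. For instance, McMahan and Abernethy \cite{MA} pass from one-dimensional games to higher-dimensional ones coordinate by coordinate. We use the device in the opposite direction, to deduce the bound on an interval from the bound in the plane. We know of no earlier proof that does so.

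\subsection{Dynamic regret}

Zinkevich \cite{Zinkevich} bounds the dynamic regret of online gradient in terms of path length. For $\beta=0$, Zhang, Lu and Zhou \cite[Theorem 2]{ZLZ} prove the optimal lower bound on a ball by applying the minimax theorem of \cite{ABRT} to each block. Zhao, Qiu and Liu \cite[Theorem 1]{ZQL} treat $0\le\beta<1$ and every dimension, using blocks, random signs and a computation with binomial coefficients. We take the blocks from these two papers. For $\beta=0$, the bound on an arbitrary compact convex domain is also contained in \cite[Theorem 6.1]{Aggarwal}.

Since $t^\beta\le T^\beta$, any proof for $\beta=0$ extends to $\beta>0$ on taking $D_0=D_\beta/T^\beta$. The proofs for $\beta=0$ therefore count in the comparison of Section~\ref{sec:lower}. Our contribution is the proof, and we do not claim a new rate.

\subsection{Shifting regret}

The $M$-shifting regret, which goes back to Herbster and Warmuth \cite{HW}, restricts the reference sequence in \eqref{eq:regret} to at most $M$ changes instead of bounding its path length. Our reference sequences are piecewise constant, so the proof covers this notion as well.

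\section{Notations and Assumptions}

\subsection{Notations}
\begin{itemize}
\item $\Acal$ is the set of all online algorithms. The decision $\x_t$ may depend on the parameters of the problem and on the entire functions $f_1,\dots,f_{t-1}$. For a randomized algorithm, $\Rcal_T^A$ denotes the expected regret.
\item $\Fcal^T$ is the set of loss sequences allowed by the assumptions below.
\item $\|\cdot\|$ is the Euclidean norm, and $\bv(j)$ is the $j$-th coordinate of $\bv$.
\item $P:=D_\beta/(\sqrt R\,T^\beta)$, where $\sqrt R$ is the diameter of $\Xcal$. One move of the reference point costs at most $\sqrt R\,T^\beta$. Hence every sequence in $\Xcal$ with at most $P$ changes belongs to $\Lcal_{D_\beta}^T$.
\end{itemize}

\subsection{Assumptions}
The setting is that of \cite{ZQL}, with $R$ taken to be the exact squared diameter.

\begin{Assumption}\label{as:convex}
Each loss has the form $f_t=F_t+H$, where $F_t,H:\Xcal\to\RR$ are closed convex functions that need not be smooth. The learner knows $H$.
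\end{Assumption}

\begin{Assumption}\label{as:bounded}
The set $\Xcal\subset\RR^d$, $d\ge1$, is compact and convex with diameter $\sqrt R>0$. At each $\x\in\Xcal$, the subgradient $G_t(\x)\in\partial F_t(\x)$ returned to the learner satisfies $\|G_t(\x)\|^2\le G$, where $G>0$.
\end{Assumption}

\section{Algorithm}

The lower bound concerns all algorithms, and POG is the one that matches it. Given $\x_1\in\Xcal$ and learning rates $\eta_t>0$, POG sets
\begin{equation}\label{eq:pog}
\x_{t+1}=\operatorname*{argmin}_{\x\in\Xcal}\phi_t(\x),
\qquad
\phi_t(\x):=\langle G_t(\x_t),\x-\x_t\rangle+\frac{\|\x-\x_t\|^2}{2\eta_t}+H(\x).
\end{equation}

\section{Theoretical results}

We state the lower bound first. We then recall the upper bound, so that the optimality of POG is proved here in full.

\subsection{General lower bound}\label{sec:lower}

The following is \cite[Theorem 1]{ZQL}, with explicit constants and on an arbitrary domain.

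\begin{Theorem}\label{thm:lower}
Under Assumptions \ref{as:convex} and \ref{as:bounded}, for all $T\ge1$, $0\le\beta<1$ and $D_\beta\ge0$,
\[
\inf_{A\in\Acal}\ \sup_{\{f_t\}_{t=1}^T\in\Fcal^T}\Rcal_T^A
\ \ge\ \frac1{12}\min\Big\{\sqrt{G\sqrt R\,D_\beta T^{1-\beta}}+\sqrt{GRT},\ \ 2\sqrt{GR}\,T\Big\}.
\]
It suffices to use $H=0$ and affine losses that are fixed before play.
\end{Theorem}

\begin{Remark}\label{rem:cap}
The minimum equals its first entry whenever $D_\beta\le\sqrt R\,T^{1+\beta}$. This range covers every distinct instance of the problem, since at its upper end $\Lcal_{D_\beta}^T$ is already all of $\Xcal^T$. For larger budgets a cap is necessary: always playing a minimizer of $H$ gives regret at most $\sqrt{GR}\,T$. The restriction is implicit in \cite{ZQL}, whose proof needs the number of blocks to be at most the number of rounds.
\end{Remark}

\begin{itemize}
\item (\textbf{Insight.}) For random signs, the identity $\mathbb E(\sum_{t\le n}\epsilon_t)^2=n$ is immediate. Regret, however, is a first moment, and the work lies in showing that the second moment is not carried by rare large values. We replace the $2^n$ random runs by two runs, whose sums $s_1,s_2$ satisfy $s_1^2+s_2^2=n$. This single equation also gives $|s_j|\le\sqrt n$, so no large values remain to be controlled.

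\item (\textbf{Simplification.}) The table lists what each route needs after the common division into blocks.
\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Adversary & Domains covered & Remaining work\\
\midrule
Random signs \cite{ZQL,Orabona} & all & binomial estimates or Khintchine's inequality\\
Threshold \cite{CYLK} & intervals, hence all & stopping rule, potential, case analysis\\
Orthogonal \cite{ABRT,ZLZ,CYLK} & balls with $d\ge2$ & Pythagoras' theorem\\
Two copies (this paper) & all & Pythagoras' theorem\\
\bottomrule
\end{tabular}
\end{center}
The third route does not prove Theorem~\ref{thm:lower}. It fails for $d=1$, and on a general domain it yields the diameter of an inscribed disc in place of $\sqrt R$. On a ball with $d\ge2$, one copy is enough and our argument reduces to that route. With the second copy the same computation proves the whole theorem, and the work in the first two rows disappears.
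\end{itemize}

\subsection{Matching upper bound}

The next two statements are Theorem 2 and Corollary 1 of \cite{ZQL}. Their proofs follow the standard analysis \cite{Zinkevich,DSST,ZQL}, and we claim no novelty for them. The proof of Theorem~\ref{thm:lower} does not use them.

\begin{Theorem}\label{thm:upper}
Under Assumptions \ref{as:convex} and \ref{as:bounded}, let $\eta_1\ge\dots\ge\eta_T>0$. For every loss sequence,
\[
\Rcal_T^{\mathrm{POG}}\le\sqrt R\,D_\beta\max_{1\le t\le T}\frac1{\eta_tt^\beta}+\frac R{2\eta_T}+\frac G2\sum_{t=1}^T\eta_t+H(\x_1)-H(\x_{T+1}).
\]
\end{Theorem}

\begin{Corollary}\label{cor:upper}
Let $\beta\le\gamma<1$ and $\eta_t=\eta\,(T/t)^\gamma$, where $\eta=\sqrt{(1-\gamma)R(1+2P)/(GT)}$. Then
\[
\Rcal_T^{\mathrm{POG}}\le\sqrt{\frac{2G\sqrt R\,D_\beta T^{1-\beta}+GRT}{1-\gamma}}+H(\x_1)-\min_{\Xcal}H.
\]
\end{Corollary}

Take $\gamma=\beta$ and start at a minimizer of $H$. By Remark~\ref{rem:cap}, we may replace $D_\beta$ by $\min\{D_\beta,\sqrt R\,T^{1+\beta}\}$. The upper and lower bounds then differ by a factor of at most $12\sqrt{2/(1-\beta)}$, so POG is optimal for each fixed $\beta$.

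\medskip\noindent
\textbf{Consequence for shifting regret.} Let $0\le M<T$ be an integer. With $N=M+1$ blocks, the proof of Theorem~\ref{thm:lower} forces $M$-shifting regret at least $\sqrt{GRT(M+1)/32}$. Corollary~\ref{cor:upper} with $\beta=\gamma=0$ and $D_0=M\sqrt R$ matches this up to a constant.

\section{Conclusion}

The general lower bound for dynamic regret follows from Pythagoras' theorem once the learner is run twice. Intervals, thin domains and randomized learners are all handled by the same deterministic construction.

\section*{Appendix: Proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $N=\min\{T,\lfloor P\rfloor+1\}$. Split the rounds into $N$ consecutive blocks, each of length at most $n=\lceil T/N\rceil\le2T/N$. Let $\bc\pm r\be$ be the endpoints of a diameter of $\Xcal$, where $\|\be\|=1$ and $r=\sqrt R/2$. Put $H=0$ and $\ell(\x)=\sqrt G\,\langle\be,\x-\bc\rangle$.

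\smallskip\noindent
\emph{The losses.} Run two copies of a deterministic algorithm $A$, and let $\x_t^1,\x_t^2$ be their decisions in round $t$. Choose a unit vector $\bv_t\in\RR^2$ orthogonal to the sum of the vectors chosen earlier in the current block, an empty sum being zero. Copy $j\in\{1,2\}$ receives the loss $f_t^j=\bv_t(j)\,\ell$, which is admissible because $|\bv_t(j)|\le1$. The sign of $\bv_t$ is free, and we choose it so that
\begin{equation}\label{eq:sign}
f_t^1(\x_t^1)+f_t^2(\x_t^2)\ge0.
\end{equation}
This recursion defines two fixed loss sequences. When $A$ is run on the $j$-th one, it plays $\x_1^j,\dots,\x_T^j$. Call its regret $\Rcal^j$.

\smallskip\noindent
\emph{The reference points.} For a block $B$, let $\bs_B=\sum_{t\in B}\bv_t$. By Pythagoras' theorem, each round adds exactly one to the squared norm of the running sum, so
\begin{equation}\label{eq:pyth}
\|\bs_B\|^2=|B|\le n.
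\end{equation}
Hence the points
\[
\y_t^j=\bc-\frac{\bs_B(j)}{\sqrt n}\,r\be\qquad(t\in B)
\]
lie on the chosen diameter, and thus in $\Xcal$. Each sequence $\{\y_t^j\}_{t=1}^T$ changes at most $N-1\le P$ times, so it belongs to $\Lcal_{D_\beta}^T$.

\smallskip\noindent
\emph{The regrets.} By \eqref{eq:sign} and \eqref{eq:pyth},
\[
\Rcal^1+\Rcal^2\ \ge\ -\sum_{j=1}^2\sum_{t=1}^Tf_t^j(\y_t^j)
\ =\ \frac{r\sqrt G}{\sqrt n}\sum_B\|\bs_B\|^2
\ =\ \frac{\sqrt{GR}\,T}{2\sqrt n}.
\]
Since $n\le2T/N$, one of the two regrets is at least $\sqrt{GRTN/32}$. The stated form follows from $\sqrt{32}<6$ and $\sqrt N\ge\frac12\min\{1+\sqrt P,\,2\sqrt T\}$. The last inequality holds because $\lfloor P\rfloor+1\ge\max\{1,P\}$.

If $A$ is randomized, let $\x_t^j$ be its mean decision on the fixed history $f_1^j,\dots,f_{t-1}^j$. The losses are affine, so $f_t^j(\x_t^j)$ is its expected loss, and the proof is unchanged.
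\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Fix $\{\y_t\}_{t=1}^T\in\Lcal_{D_\beta}^T$. Set $\y_{T+1}=\y_T$ and $a_t=\|\y_t-\x_t\|^2\in[0,R]$. The function $\phi_t$ in \eqref{eq:pog} is $1/\eta_t$-strongly convex and is minimized over $\Xcal$ at $\x_{t+1}$. Therefore
\[
\phi_t(\x_{t+1})+\frac{\|\y_t-\x_{t+1}\|^2}{2\eta_t}\le\phi_t(\y_t).
\]
We bound the three terms as follows:
\begin{align*}
\phi_t(\x_{t+1})&\ge H(\x_{t+1})-\eta_tG/2 &&\text{by completing the square,}\\
\|\y_t-\x_{t+1}\|^2&\ge a_{t+1}-2\sqrt R\,\|\y_{t+1}-\y_t\| &&\text{by expanding and Cauchy--Schwarz,}\\
\phi_t(\y_t)&\le f_t(\y_t)-F_t(\x_t)+a_t/(2\eta_t) &&\text{by convexity of $F_t$.}
\end{align*}
Together they give
\[
f_t(\x_t)-f_t(\y_t)\le\frac{\sqrt R\,\|\y_{t+1}-\y_t\|}{\eta_t}+\frac{a_t-a_{t+1}}{2\eta_t}+\frac{\eta_tG}2+H(\x_t)-H(\x_{t+1}).
\]
Sum over $t$. The first terms add up to at most $\sqrt R\,D_\beta\max_t(\eta_tt^\beta)^{-1}$, and the terms in $H$ telescope. Finally, as $1/\eta_t$ is non-decreasing,
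\[
\sum_{t=1}^T\frac{a_t-a_{t+1}}{\eta_t}\le\frac{a_1}{\eta_1}+\sum_{t=2}^Ta_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac R{\eta_T}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:upper}}]
Since $\gamma\ge\beta$, the maximum in Theorem~\ref{thm:upper} is attained at $t=T$ and equals $1/(\eta T^\beta)$. Also $\sum_t\eta_t\le\eta T^\gamma\int_0^Ts^{-\gamma}\,ds=\eta T/(1-\gamma)$. The first three terms of that theorem are thus at most
\[
\frac{R(1+2P)}{2\eta}+\frac{G\eta T}{2(1-\gamma)}=\sqrt{\frac{GRT(1+2P)}{1-\gamma}}.
\]
Substitute the definition of $P$ and use $H(\x_{T+1})\ge\min_\Xcal H$.
\end{proof}

\end{document}
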